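# Degrees of Freedom of a Varying Share of Efficient Firms: Boundary Likelihood Ratios on a Histogram Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much likelihood is gained by fitting a covariate-dependent share of fully efficient firms to a sample that contains only one type of firm. We use the normal–half-normal zero-inefficiency model with a linear frontier, bounded $\lambda=\sigma_u/\sigma_v$, and a share that is constant on each of $K$ cells of equal size. The regressors are bounded and vary within cells, and $n^{\varepsilon_0}\le K\le n^{1/2-\varepsilon_0}$ for some $\varepsilon_0>0$. If all firms are efficient, the profile likelihood ratio per cell converges to an explicit decreasing function of the fitted $\lambda$. This function equals $1/(1+\lambda^2)$ for $\lambda\ge1$, where the Fisher information is infinite. The estimate of the unidentified $\lambda$ tends to zero, and the test is asymptotically an analysis of covariance with $K$ degrees of freedom. If all firms are inefficient, the statistic is asymptotically normal, but its centring depends on the true $\lambda$ and the Wilks phenomenon fails. The estimator of the finite-dimensional parameter is then not $\sqrt n$-consistent. The conditional bootstrap is valid under both hypotheses.

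**Keywords:** Zero-inefficiency, Varying proportion, Sieve likelihood ratio, Wilks phenomenon, Infinite Fisher information.

## 1. Introduction

The stochastic frontier model of Aigner et al. (1977) treats every firm as inefficient, while ordinary regression treats none as inefficient. Kumbhakar, Parmeter and Tsionas (2013) and Rho and Schmidt (2015) joined the two by letting a firm be fully efficient with probability $\pi$. Tran and Tsionas (2016, TT hereafter) made $\pi$ an unknown function of a covariate $z$. They based their tests on the sieve likelihood ratio (SLR) statistic of Fan et al. (2001).

TT leave the null distributions under $\pi\equiv0$ and $\pi\equiv1$ open. They bootstrap the first, with the proviso that the Wilks phenomenon holds, meaning that the limit is free of nuisance parameters. They set the second aside because $\sigma_u$ is then unidentified.

In this paper we ask a question that lies behind both problems: how many degrees of freedom does each free value of $\pi(\cdot)$ use when only one type of firm is present? The usual answer is one for an interior parameter and one half for a boundary parameter (Self and Liang (1987)). We answer the question for a piecewise constant $\pi(\cdot)$, with bounded $\lambda$ and under Assumptions 1–3 below. The count turns out to depend on $\lambda$. It falls below one half when the information for $\pi$ is infinite. It exceeds one half when the global parameters can move so as to release cells from the boundary. As a result, the Wilks phenomenon fails under $\pi\equiv0$, where all parameters are identified, and holds under $\pi\equiv1$, where they are not.

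Two lines of earlier work are closest. The first concerns mixtures with infinite information (see Li et al. (2009)). For one mixing weight and known components, Battey et al. (2024) show that the estimate leaves the boundary with limiting probability $1-1/\alpha$, where $\alpha$ is the tail index of the density ratio. They obtain the conditional law of the likelihood ratio for $\alpha=1$. We obtain its exact limiting mean for $1<\alpha<2$.

The second concerns boundary tests in many dimensions. Han et al. (2022) prove normal approximations for tests against convex cones in the Gaussian sequence model. Our Theorem 3 is an analogue for the frontier likelihood, and its centring resembles the statistical dimension calculations of Amelunxen et al. (2014). Recent theory for unidentified nuisance parameters (Ekvall et al. (2026)) concerns models of fixed dimension. Our Theorems 1 and 2 have to handle growing dimension, infinite information and non-identification together.

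Section 2 gives the model and Section 3 the estimator. Section 4 derives the degrees of freedom of the profile likelihood. Section 5 treats the two tests, and Section 6 concludes. The proofs are in the Appendix.

## 2. The Model

The observations are independent and follow

$$
y_i=\begin{cases}x_i'\beta+v_i&\text{with probability }\pi(z_i),\\ x_i'\beta+v_i-u_i&\text{with probability }1-\pi(z_i),\end{cases}\tag{1}
$$

where $v_i\sim N(0,\sigma_v^2)$ and $u_i\sim|N(0,\sigma_u^2)|$ are independent. A cost frontier differs only by a sign. Put $\lambda=\sigma_u/\sigma_v$ and $\theta=(\beta',\sigma_v,\lambda)'$.

Throughout, $\xi$ is standard normal with density $\phi$ and distribution function $\Phi$, and $c_0=E|\xi|=2\phi(0)$. The standardized shortfall $(x_i'\beta-y_i)/\sigma_v$ has density $\phi$ for an efficient firm and $\phi r_\lambda$ for an inefficient one, where

$$
r_\lambda(t)=Ee^{\lambda t|\xi|-\lambda^2\xi^2/2}=2\sqrt{1-\delta^2}\,e^{\delta^2t^2/2}\,\Phi(\delta t),\qquad \delta=\frac{\lambda}{\sqrt{1+\lambda^2}}.\tag{2}
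$$

*Identification issues.* Under $\pi\equiv1$, the parameter $\lambda$ drops out of the law of the data. The score for $1-\pi$ is $w_\lambda=r_\lambda-1$. With $\xi_1$ an independent copy of $\xi$, the normal orthant formula gives

$$
Ew_\lambda(\xi)^2=Ee^{\lambda^2|\xi\xi_1|}-1=\frac{1+c_0^2\arcsin\lambda^2}{\sqrt{1-\lambda^4}}-1\qquad(\lambda<1).\tag{3}
$$

For $\lambda\ge1$ this information is infinite. Under $\pi\equiv0$ with $\lambda>0$, all parameters are identified and the information is finite and nonsingular, as shown in the proof of Theorem 3.

## 3. Estimation

Order the firms by $z_i$ and divide them into cells $I_1,\dots,I_K$ of $m=n/K$ firms each. Let $\pi(z_i)=\pi_k$ on $I_k$, and write $L(\theta,\pi_1,\dots,\pi_K)$ for the log-likelihood. The estimator $(\hat\theta,\hat\pi_1,\dots,\hat\pi_K)$ is a global maximizer of $L$ over all $\beta$, $\sigma_v>0$, $\lambda\in[0,\Lambda]$ and $\pi_k\in[0,1]$, where $\Lambda>0$ is fixed.

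The backfitting steps of TT become coordinate ascent on $L$ when their local linear fits are replaced by local constant fits on disjoint windows.

The bound on $\lambda$ is needed for a maximum to exist. Without it, take $\pi_k=1/2$, pass the frontier through the observation with the highest residual, and let $\sigma_v\to0$ with $\sigma_u$ fixed. Then $L\to\infty$.

The SLR statistics for the two hypotheses are

$$
T_j=2\Big\{\max L-\max_{\pi_1=\dots=\pi_K=j}L\Big\},\qquad j=0,1.\tag{4}
$$

We write $T_1(\lambda)$ for the version of $T_1$ in which $\lambda$ is held fixed, so that $T_1=\max_\lambda T_1(\lambda)$.

## 4. Asymptotic Properties

For $R\in[0,1)$, let $b(R)$ be the unique solution of

$$
b=R\{b\Phi(b)+\phi(b)\}.\tag{5}
$$

It is smooth and increases from $0$ to $\infty$. For $0<\lambda<1$, put

$$
R_1(\lambda)=\frac{c_0^2\lambda^2+\lambda^4/2}{Ew_\lambda(\xi)^2}.
$$

This is the squared multiple correlation of $w_\lambda(\xi)$ with the normal scores $\xi$ and $\xi^2-1$. Define

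$$
d_1(\lambda)=\begin{cases}\Phi\{b(R_1(\lambda))\},&0<\lambda<1,\\ 1/(1+\lambda^2),&\lambda\ge1.\end{cases}\tag{6}
$$

The power series of (3) in $\lambda^2$ has positive coefficients, and its first two terms form the numerator of $R_1$. Hence $R_1$ decreases strictly from $1$ to $0$. It follows that $d_1$ is continuous and strictly decreasing, with $d_1(0+)=1$ and $d_1(1)=1/2$.

We condition on the covariates and make the following assumptions.

**Assumption 1:** $x_i=(1,\tilde x_i')'$ has fixed dimension, and the $\tilde x_i$ are uniformly bounded and centred at their sample mean.

**Assumption 2:** With $\bar x_k$ the mean of $\tilde x_i$ over $I_k$, the eigenvalues of $W=n^{-1}\sum_k\sum_{i\in I_k}(\tilde x_i-\bar x_k)(\tilde x_i-\bar x_k)'$ are bounded away from zero.

**Assumption 3:** $n^{\varepsilon_0}\le K\le n^{1/2-\varepsilon_0}$ for some $\varepsilon_0>0$.

Assumption 2 lets the inputs be correlated with $z$, but it excludes $z$ itself as an input. Assumption 3 covers the bandwidth orders $n^{-1/5}$ and $n^{-1/3}$ used by TT.

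**Theorem 1:** *Under Assumptions 1–3 and $\pi\equiv1$, for every $\eta\in(0,\Lambda)$,*

$$
\sup_{\eta\le\lambda\le\Lambda}\big|T_1(\lambda)/K-d_1(\lambda)\big|\xrightarrow{p}0 .
$$

For $\lambda<1$, the fit raises the frontier by an amount of order $m^{-1/2}$, so that more cells gain from containing some inefficient firms. Equation (5) balances this gain against the cost of the shift. For $\lambda\ge1$, such a shift gains nothing, and the count per cell is the fitted value of $\sigma_v^2/(\sigma_u^2+\sigma_v^2)$. That formula comes from the following general identity.

**Proposition 1:** *Let $r_1,r_2,\dots$ be i.i.d. and nonnegative with mean one. Suppose that $P(r_1>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$. Then*

$$
\lim_{m\to\infty}E\Big[2\max_{0\le p\le1}\sum_{i=1}^m\log(1-p+pr_i)\Big]=1-\frac1\alpha .
$$

The limit equals the probability of leaving the boundary found by Battey et al. (2024). Given that it is positive, the statistic therefore has limiting mean one, as a $\chi_1^2$ variable does.

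## 5. Hypothesis Testing

### 5.1 All Firms Are Efficient

Let $RSS_0$ be the residual sum of squares from regressing $y$ on $x$, and let $RSS_1$ be the one obtained after adding cell dummies.

**Theorem 2:** *Under Assumptions 1–3 and $\pi\equiv1$, the distribution of $T_1$ is free of $\theta$ for every $n$. Moreover, $\hat\lambda\xrightarrow{p}0$,*

$$
T_1=n\log(RSS_0/RSS_1)+o_p(\sqrt K),\qquad\text{and}\qquad \frac{T_1-K}{\sqrt{2K}}\xrightarrow{D}N(0,1).
$$

Thus $\chi^2_K$ critical values are asymptotically correct for every $\Lambda$, even though all $K$ shares lie on the boundary. The conditional bootstrap, which simulates from the fitted null model with the covariates held fixed, is exact. Under the null, the test is equivalent to first order to a test for an omitted effect of $z$ on mean output.

### 5.2 All Firms Are Inefficient

Let $e$ have density $\phi r_\lambda$. The score for $\pi$ at zero is $1/r_\lambda(e)-1$. Denote its variance by $I(\lambda)$, and its squared multiple correlation with the normal–half-normal scores for location, scale and $\lambda$ by $R_0(\lambda)$. Put $d_0(\lambda)=\Phi\{b(R_0(\lambda))\}$.

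**Theorem 3:** *Suppose that Assumptions 1–3 hold, $\pi\equiv0$, and the true ratio is $\lambda_0\in(0,\Lambda)$. Write $R=R_0(\lambda_0)$ and $b=b(R)$.*

*(i) We have*

$$
\frac{T_0-Kd_0(\lambda_0)}{\sqrt K}\xrightarrow{D}N\Big(0,\ \operatorname{Var}\{(\xi+b)_+^2\}-\frac{4b^2}{R}\Big),
$$

*and the variance is positive.*

*(ii) For every $\lambda>0$, $1/2<d_0(\lambda)<1$, while $d_0(0+)=1$. In particular, $d_0$ is not constant on $(0,\Lambda)$.*

*(iii) $\sqrt{n/K}\,(\hat\theta-\theta_0)$ converges in probability to a nonzero constant vector whose slope components are zero. In addition,*

$$
\sqrt{\frac nK}\cdot\frac1K\sum_{k=1}^K\hat\pi_k\xrightarrow{p}\frac{b}{R\sqrt{I(\lambda_0)}} .
$$

*(iv) The conditional bootstrap test based on $T_0$ has asymptotically correct size.*

By (i) and (ii), no nonrandom sequence of critical values gives the correct size for every $\lambda_0$. Counting half a degree of freedom per cell gives a test whose size tends to one, and counting a full degree gives one whose size tends to zero. The bootstrap works because it estimates the centring from the null model.

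Part (iii) quantifies the spurious share of efficient firms. It also shows that, for this sieve, $\sqrt n$-consistency can be lost without the condition $\pi(z)>0$ that TT impose in their estimation theory.

## 6. Concluding Remarks

For a piecewise constant share, we have counted the degrees of freedom at both ends of the zero-inefficiency model and derived both null distributions. The results are asymptotic, and we have not assessed their accuracy for small $K$. Since the bootstrap is exact under one hypothesis and consistent under the other, it is the natural calibration in practice.

The proofs use independence across cells. They do not cover the overlapping local linear windows of TT, for which the constants may differ.

## Appendix A: Proofs of the Theorems

The letters $c$ and $C$ denote positive constants. Bounds on random quantities hold with probability tending to one. Put $\rho=(m^{-1}\log n)^{1/2}$. By Assumption 3,

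$$
K\rho\,n^{\kappa}=o(\sqrt K)\quad\text{for every }\kappa<\varepsilon_0.\tag{A.1}
$$

Let $M_j(b)=E(\xi+b)_+^j$, so that $M_1=b\Phi+\phi$, $M_2=bM_1+\Phi$ and $M_2'=2M_1$. For $0<R<1$, the function $M_2(b)-b^2/R$ is strictly concave. By (5), its maximizer is $b(R)$, and

$$
\max_b\{M_2(b)-b^2/R\}=\Phi(b(R)).\tag{A.2}
$$

Standardize by the true values: $e_i=(x_i'\beta_0-y_i)/\sigma_{v0}$, $\gamma=(\beta_0-\beta)/\sigma_{v0}=(\gamma_0,\gamma_1')'$ and $s=\sigma_v/\sigma_{v0}$. Let $a_i=x_i'\gamma$ and $p_k=1-\pi_k$. For $i\in I_k$, the fitted density of $e_i$ is $f_i=f(\cdot\,;a_i,s,\lambda,p_k)$, where

$$
f(t;a,s,\lambda,p)=s^{-1}\phi(t^*)\{1+pw_\lambda(t^*)\},\qquad t^*=(t-a)/s .
$$

The true density is denoted by $f_0$. Both statistics are functions of the $e_i$, so their laws are free of $\beta_0$ and $\sigma_{v0}$.

Call a parameter value *competitive* if its likelihood is at least that of the truth. All the maximizers below are competitive. We have $f\le Cs^{-1}\exp\{-t^{*2}/(2+2\Lambda^2)\}$, $\sum(e_i-x_i'\gamma)^2\ge cn(1+|\gamma|^2)$ and $\sum\log f_0(e_i)\ge-Cn$. Hence competitive values of $(\gamma,\log s)$ lie in a fixed compact box, to which we now restrict them. On this box, the gradient of $\log f$ in $(a,s,\lambda)$ is bounded by $C(1+t^2)$, uniformly in $p$.

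The first part of the next lemma is a simple case of the sieve inequalities of Wong and Shen (1995).

**Lemma A.1:** *(i) Fix $\varepsilon\in(0,1)$. Simultaneously for all parameter values,*

$$
\sum_i\log\frac{f_i}{f_0}(e_i)\le\frac1\varepsilon\sum_i\log\int f_i^\varepsilon f_0^{1-\varepsilon}+CK\log n .
$$

*For values with $p_1=\dots=p_K$, the last term can be replaced by $C\log n$.*

*(ii) Let $g_i(t;\vartheta)$ be nonrandom functions, with $\vartheta$ in a fixed compact box. Suppose that they and their gradients in $\vartheta$ are bounded by $Ce^{\kappa t^2}$, with $\kappa$ small enough. Then, uniformly in $\vartheta$, the sum of $g_i(e_i;\vartheta)-Eg_i(e_i;\vartheta)$ is bounded in absolute value by $C\sqrt{m\log n}$ over every cell and by $C\sqrt{n\log n}$ over the sample.*

*Proof.* For (i), apply Markov's inequality to $\prod_i(f_i/f_0)^\varepsilon(e_i)$ at each point of a grid of mesh $n^{-C}$. The grid has $n^{O(K)}$ points, or $n^{O(1)}$ points if the $p_k$ are equal. Move any other parameter value to the grid, rounding each $p_k$ towards $1/2$. For a fine enough mesh, this lowers the left side by at most one. It changes the right side by at most one, because the integrals are bounded below and each changes by at most the $\varepsilon$-th power of an $L^1$ distance.

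For (ii), truncate at $|t|\le C\sqrt{\log n}$, a bound that all the $e_i$ obey. Each mean changes by $O(1/n)$. The summands have bounded variances and are at most $Cn^{C\kappa}$. Bernstein's inequality on a grid of mesh $n^{-2}$ gives the result. $\square$

Let $H_i^2=\int(\sqrt{f_i}-\sqrt{f_0})^2$. Part (i) with $\varepsilon=1/2$ shows that every competitive value satisfies

$$
\sum_iH_i^2\le Cn\rho^2.\tag{A.3}
$$

By Cauchy–Schwarz, $|\int g(f_i-f_0)|\le CH_i$ whenever $\int g^2(f_i+f_0)$ is bounded.

**Lemma A.2:** *Let $F(u)=\sum\log(1+uq_i)-Au$, $S=\sum q_i-A$ and $V=\sum q_i^2>0$. Suppose that $\varepsilon=|S|\max|q_i|/V\le1/8$. Then $F$ is maximized at $(S/V)\{1+O(\varepsilon)\}$, and $2\max F=(S^2/V)\{1+O(\varepsilon)\}$. Over $u\ge0$, the same holds with $S_+$ in place of $S$.*

*Proof.* The function $F$ is concave and $F'(0)=S$. For $|u|\le2|S|/V$, we have $-F''(u)=V\{1+O(\varepsilon)\}$ and $-F''(u)\ge16V/25$. So $F'$ vanishes in this interval, and Taylor's formula applies. $\square$

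**Lemma A.3:** *Let $e_1,\dots,e_m$ be i.i.d. standard normal. Suppose that $m\to\infty$, $\lambda_m\to\lambda\in(0,\Lambda]$ and $\max|a_i|+|s-1|=O(m^{-1/2})$. Put*

$$
\Gamma=2\max_{0\le p\le1}\sum_i\log\frac{f(e_i;a_i,s,\lambda_m,p)}{\phi(e_i)},\qquad N=\sum_ia_i^2+2m(s-1)^2 .
$$

*If $\lambda\ge1$, then $E\Gamma=(1+\lambda^2)^{-1}-N+o(1)$. If $\lambda<1$, then $E\Gamma=M_2(b_m)-N+o(1)$, where $\bar a$ is the mean of the $a_i$ and*

$$
b_m=-\frac{\sqrt m\,\{c_0\lambda\bar a+\lambda^2(s-1)\}}{\{Ew_\lambda(\xi)^2\}^{1/2}} .
$$

**Proof of Lemma A.3 and Proposition 1:** Put $t_i=(e_i-a_i)/s$, $w_i=w_{\lambda_m}(t_i)$ and $G=\max_p\sum\log(1+pw_i)$. Then $\Gamma-2G$ is twice a normal log-likelihood ratio, with mean $-N+o(1)$.

In the rest of this proof, $E$ refers to the law under which the $t_i$ are standard normal. Let $Z$ be the density of their true law with respect to that law. It is bounded in $L^4$, and we need to find $2E(ZG)$. For Proposition 1, take $w_i=r_i-1$ and $Z=1$, and use Steps 1 and 3 only.

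*Step 1: An integral representation.* Define

$$
Y_i=\frac{pw_i}{1+pw_i},\qquad S=\sum_iY_i,\qquad D=-ES=mE\frac{p^2w_1^2}{1+pw_1},\qquad U=mEY_1^2 .
$$

Concavity gives $G=\int_0^1S_+\,dp/p$, and differentiation gives $p\,dD/dp=D+U$.

For $p\le1/2$ we have $|Y_i|\le1$ and $U\le2D$. The variance bound for $D\le1$ and Bernstein's inequality for $D>1$ give $\|S_+\|_2\le C\sqrt De^{-cD}$. Since $S/p$ is decreasing, the range $p>1/2$ contributes at most $S(1/2)_+$. This is negligible because $D(1/2)\ge cm$. Changing variables gives

$$
E(ZG)=\int_0^{D(1/2)}\frac{E(ZS_+)}{D+U}\,dD+o(1).\tag{A.4}
$$

The integrand is at most $CD^{-1/2}e^{-cD}$, so it suffices to find its limit for fixed $D$. For fixed $D$ we have $p\to0$, and $ZS_+$ is uniformly integrable.

*Step 2: The case $\lambda<1$.* Here $w_1^2$ is uniformly integrable, so $mp^2Ew_1^2\to D$ and $U\to D$. Also,

$$
\log Z=-\sum_i\{a_it_i+(s-1)(t_i^2-1)\}-N/2+o_p(1).
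$$

The covariances of $w_\lambda(\xi)$ with $\xi$ and $\xi^2$ are $c_0\lambda$ and $\lambda^2$. Along a subsequence on which $b_m\to b$, Le Cam's third lemma shows that $S$ converges to $\sqrt D(\xi+b)-D$ under the true law. By (A.4),

$$
2E(ZG)\to\int_0^\infty E\{\sqrt D(\xi+b)-D\}_+\frac{dD}{D}=M_2(b).
$$

*Step 3: The case $\lambda\ge1$, with $Z=1$.* Let $\alpha=1+\lambda^{-2}$ and $\bar F_m(x)=P(w_1>x)$. By (2) and Mills' ratio, $-d\log\bar F_m(x)/d\log x\to\alpha$ as $x,m\to\infty$. Hence

$$
\bar F_m(x/p)/\bar F_m(1/p)\to x^{-\alpha}.
$$

For each $\varepsilon>0$, this ratio is at most $C\max(x^{-\alpha-\varepsilon},x^{-\alpha+\varepsilon})$ when $x\ge Cp$, and $\bar F_m(1/p)\ge cp^{\alpha+\varepsilon}$. In the setting of Proposition 1, these are Potter's bounds.

Suppose first that $\alpha<2$, and let $\nu(dx)=\alpha x^{-\alpha-1}dx$ on $(0,\infty)$. Let $h(0)=0$ and $|h'(x)|\le C\min(|x|,1)$ for $x\ge-1/2$. Integration by parts and dominated convergence give

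$$
Eh(pw_1)/\bar F_m(1/p)\to\int h\,d\nu .
$$

Bounded values of $w_1$ contribute only $O(p^2)=o(\bar F_m(1/p))$ to the expectation.

Write $y=x/(1+x)$ and $\mu=\int xy\,d\nu$. Since $x(xy)'=xy+y^2$, integration by parts gives $\int y^2d\nu=(\alpha-1)\mu$. Now take $h$ to be $xy$, $y^2$ and $e^{\mathrm i uy}-1-\mathrm i ux$ in turn. We obtain $m\bar F_m(1/p)\to D/\mu$, $U\to(\alpha-1)D$, and

$$
Ee^{\mathrm i uS}\to\exp\Big\{\frac D\mu\int(e^{\mathrm i uy}-1-\mathrm i ux)\,d\nu\Big\}.
$$

Thus $S$ converges in law to $X_D$, where $X$ is a Lévy process with no negative jumps, $EX_1=-1$ and $\operatorname{Var}X_1=\alpha-1$.

If $\alpha=2$, then $\int xy\,d\nu=\infty$, so Fatou's lemma gives $m\bar F_m(1/p)\to0$. The tail bound then gives $mE(pw_1;pw_1>\varepsilon)\to0$ for every $\varepsilon>0$. So $U\to D$ and Lindeberg's condition holds. The same conclusion follows, with $X$ a Brownian motion with drift $-1$.

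We now use two classical formulas. Spitzer's identity states that $\int_0^\infty E(X_D)_+\,dD/D=E\sup_DX_D$ (Bertoin (1996, Chapter VI)). For a process with negative mean and no negative jumps, the Pollaczek–Khinchine formula gives $E\sup_DX_D=\operatorname{Var}X_1/(2|EX_1|)$ (Asmussen (2003, Chapter IX)). By (A.4),

$$
2EG\to\frac2\alpha\int_0^\infty E(X_D)_+\frac{dD}{D}=\frac{\alpha-1}{\alpha}.
$$

This proves Proposition 1. For $\alpha=1+\lambda^{-2}$, the limit is $1/(1+\lambda^2)$.

*Step 4: The shift has no effect when $\lambda\ge1$.* Since $Ew_\lambda(\xi)^2=\infty$, Fatou's lemma gives $mp^2\to0$ for fixed $D$. The $i$-th summand of $\log Z$ is bounded by $Cm^{-1/2}(1+t_i^2)$, while $|Y_i|\le2p|w_i|$ and $E|w_1|(1+t_1^2)\le C$. Comparing factor by factor, the joint characteristic function of $(S,\log Z)$ differs from the product of the marginal ones by $O(p\sqrt m)\to0$. Hence $E(ZS_+)-ES_+\to0$, and Step 3 applies. $\square$

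**Proof of Theorem 1:**

*Step 1: Localization.* The third cumulant of $f_i$ is $s^3\lambda^3c_0p_k(2-3p_k+2c_0^2p_k^2)$, and the last factor is positive on $[0,1]$. Comparing the first three cumulants of $f_i$ and $\phi$ gives

$$
\lambda^3p_k\le CH_i,\qquad |a_i|+|s-1|\le C(H_i+\lambda p_k).
$$

By (A.3), competitive values with $\lambda\ge\eta$ satisfy

$$
|\gamma|+|s-1|\le C\rho.\tag{A.5}
$$

Since $\lambda p_k\le(\lambda^3p_k)^{1/3}$, competitive values satisfy $(\gamma,s)\to(0,1)$ even without the restriction $\lambda\ge\eta$.

*Step 2: Concentration.* Let $\Gamma_k$ be the statistic of Lemma A.3 for cell $k$. Then $T_1(\lambda)=\max_{\gamma,s}\sum_k\Gamma_k-O_p(1)$, where the last term comes from fitting the null model.

Fix a point satisfying (A.5). The likelihood of a cell is a nonnegative combination of the terms $p^j(1-p)^{m-j}$. Its maximum is therefore at most $m+1$ times its integral over $p$, as in Cover and Ordentlich (1996). Thus $Ee^{\Gamma_k/2}\le m+1$. Bounding $\Gamma_k$ below by its value at $p=0$, we get $\|\Gamma_k\|_j\le C_j\log n$ for every $j\ge2$. The Marcinkiewicz–Zygmund inequality gives

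$$
\Big\|K^{-1}\sum_k(\Gamma_k-E\Gamma_k)\Big\|_j\le C_jK^{-1/2}\log n .
$$

Take $j$ large and use a grid of mesh $n^{-2}$. The average then tends to zero in probability, uniformly over (A.5) and $\lambda\in[\eta,\Lambda]$.

*Step 3: Maximizing the mean.* Take any sequence of points satisfying (A.5), with $\lambda_n\to\lambda$. Put $\tau=\sqrt m(\gamma',s-1)'$. Let $R=R_1(\lambda)$ if $\lambda<1$, and $R=0$ otherwise. Lemma A.3 holds uniformly over cells, because it applies to any sequence of cells.

Suppose that $\tau$ is bounded. If $\lambda\ge1$, then $E\Gamma_k\le d_1(\lambda)+o(1)$, with equality at $\tau=0$. If $\lambda<1$, Cauchy–Schwarz gives $b_m^2\le RN$, and the same bound follows from (A.2). It is attained by taking $\gamma_1=0$ and $(\gamma_0,s-1)$ equal to the multiple of $(c_0\lambda,\lambda^2/2)$ for which $b_m=b(R)$.

Suppose instead that $|\tau|\to\infty$. Split each cell into $J=\lceil\varepsilon|\tau|^2\rceil=O(\log n)$ blocks of nearly equal size. Allowing a separate $p$ in each block can only increase $\Gamma_k$. Lemma A.3 applies to each block. Since $M_2(b)\le1+b^2$, each block has mean at most $2-(1-R)N$ for large $n$, with $N$ computed on that block. Summing gives

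$$
K^{-1}\sum_kE\Gamma_k\le2J-c(1-R)|\tau|^2,
$$

which is eventually negative if $\varepsilon$ is small.

Hence the maximum of $K^{-1}\sum E\Gamma_k$ tends to $d_1(\lambda)$ whenever $\lambda_n\to\lambda$. As $d_1$ is continuous, the convergence is uniform. $\square$

**Proof of Theorem 2:** The first assertion follows from the standardization. Let

$$
Q=\sum_k\Big(m^{-1/2}\sum_{i\in I_k}e_i\Big)^2\sim\chi_K^2 .
$$

We have $(RSS_0-RSS_1)/\sigma_{v0}^2=Q+O_p(1)$ and $RSS_1/(n\sigma_{v0}^2)=1+O_p(n^{-1/2})$. Hence $n\log(RSS_0/RSS_1)=Q+O_p(1)$. It remains to prove that $\hat\lambda\xrightarrow{p}0$ and $T_1=Q+o_p(\sqrt K)$.

*Step 1: Expansion around a constant share.* For $\vartheta=(\gamma,s,\lambda,\bar p)$, put $\bar f_i=f(\cdot\,;a_i,s,\lambda,\bar p)$ and

$$
q(t;a)=\frac{w_\lambda(t^*)}{c_0\lambda\{1+\bar pw_\lambda(t^*)\}},
$$

with $q=t^*$ at $\lambda=0$. Writing $q_i=q(\cdot\,;a_i)$, we have

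$$
f_i=\bar f_i(1+u_kq_i),\qquad u_k=c_0\lambda(p_k-\bar p).\tag{A.6}
$$

Now $1+\bar pw_\lambda(t)\ge c/(1+|t|)$, and $w_\lambda/\lambda$ is an average of values of $\partial r_\lambda/\partial\lambda$. By (2), for any $\kappa>0$, the function $q$ and its first two parameter derivatives are bounded by $Ce^{\kappa t^2}$. This holds uniformly in $\bar p$, once $(\gamma,s,\lambda)$ is close enough to $(0,1,0)$.

Define

$$
\omega(a)=Eq(\xi;a),\qquad v=\operatorname{Var}q(\xi;\gamma_0),\qquad \xi_k(\vartheta)=m^{-1/2}\sum_{i\in I_k}\{q_i(e_i)-\omega(a_i)\}.
$$

Consider any random $\vartheta$ such that

$$
(\gamma,s,\lambda)\xrightarrow{p}(0,1,0),\qquad|\gamma_1|\le C\rho,\qquad|\omega(\gamma_0)|\le C\rho.\tag{A.7}
$$

Expectations are computed at fixed parameters and then evaluated at $\vartheta$. We have $v\to1$ and $\omega'(\gamma_0)\to-1$.

Apply Lemma A.2 in each cell, with $A=m\omega(\gamma_0)$. By Lemma A.1(ii) and Taylor's formula, uniformly in $k$,

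$$
V_k=mv\{1+O(\rho)\},\qquad \frac{S_k}{\sqrt m}=\xi_k(\vartheta)+\sqrt m\,\omega'(\gamma_0)\bar x_k'\gamma_1+O(\rho\sqrt{\log n})=O(\sqrt{\log n}).
$$

The relative error in Lemma A.2 is $O(\rho n^{C\kappa})$. By (A.1), all these errors contribute $o(\sqrt K)$ to $\sum S_k^2/V_k$ and to the sum of the maxima. Lemma A.1(ii) also gives

$$
\Big|\sum_k\xi_k(\vartheta)\sqrt m\,\bar x_k'\gamma_1\Big|\le C|\gamma_1|\sqrt{n\log n}.
$$

Next let $\mathcal Z(\vartheta)=K^{-1/2}\sum_k\{\xi_k(\vartheta)^2-E\xi_k(\vartheta)^2\}$. Fix $j$ larger than the dimension of $\vartheta$, and take $\kappa$ small. Two applications of the Marcinkiewicz–Zygmund inequality give $\|\mathcal Z(\vartheta_1)-\mathcal Z(\vartheta_2)\|_j\le C|\vartheta_1-\vartheta_2|$. By Kolmogorov's criterion, $\mathcal Z$ is stochastically equicontinuous.

At $(0,1,0,\bar p)$, the process equals $(Q-K)/\sqrt K$ for every $\bar p$. Since $E\xi_k(\vartheta)^2=v+O(\rho)$, we get $\sum\xi_k(\vartheta)^2/v=Q+o_p(\sqrt K)$. With $B=K^{-1}\sum\bar x_k\bar x_k'$, it follows that

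$$
\begin{aligned}
2\sum_k\max_u\Big[\sum_{i\in I_k}\log\{1+uq_i(e_i)\}-Au\Big]
={}&Q+\{1+o_p(1)\}\,n\gamma_1'B\gamma_1\\
&+O_p(|\gamma_1|\sqrt{n\log n})+o_p(\sqrt K).
\end{aligned}\tag{A.8}
$$

The maximizers are $O(\rho)$, uniformly in $k$.

*Step 2: Lower bound.* Choose $\lambda=m^{-1/2}\log n$, $\bar p=1/2$, $s=1$, $\gamma_1=0$ and $\gamma_0=-c_0\lambda/2$. Then $\bar f_i$ is the density of $\xi+\lambda\zeta$, for an independent, centred, sub-Gaussian variable $\zeta$. With $\zeta_1$ an independent copy of $\zeta$,

$$
\int\bar f_i^2/\phi-1=Ee^{\lambda^2\zeta\zeta_1}-1=O(\lambda^4)=o(1/n).
$$

Thus $\sum\log(\bar f_i/\phi)(e_i)=o_p(1)$. Since $\int q_i\bar f_i=0$, Cauchy–Schwarz gives $\omega(\gamma_0)=O(\lambda^2)$, so (A.7) holds.

Because $\rho=o(\lambda)$, the maximizers in (A.8) correspond to admissible values $p_k\in(0,1)$. The terms $Au_k$ sum to $O(n\lambda^2\rho)=o(\sqrt K)$. Therefore $T_1\ge Q+o_p(\sqrt K)$.

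As $Q/K\xrightarrow{p}1$ and $d_1(\eta)<1$ for every $\eta>0$, Theorem 1 now gives $\hat\lambda\xrightarrow{p}0$.

*Step 3: Upper bound.* Take the global maximizer, and let $\bar p$ be the average of its $p_k$. We first verify (A.7). Its first part has already been proved.

The mean of $f_i$ is $\gamma_0+\tilde x_i'\gamma_1+c_0s\lambda p_k$. By (A.3), the squares of these means sum to at most $Cn\rho^2$. Their variation within cells and Assumption 2 give $|\gamma_1|\le C\rho$. Their variation between cells then gives $\sum u_k^2\le CK\rho^2$.

By (A.6), $\int q_if_i=u_k\int q_i^2\bar f_i$, so $|\omega(a_i)|\le C(H_i+|u_k|)$. Averaging over $i$ gives $|\omega(\gamma_0)|\le C\rho$, which completes (A.7).

Let $\mu_i$ be the mean of $\bar f_i$. It tends to zero uniformly in $i$, and the cumulant generating function of $\bar f_i$ has second derivative $1+o(1)$ near zero. By Hölder's inequality,

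$$
\int\bar f_i^\varepsilon\phi^{1-\varepsilon}\le\Big(\int e^{-(1-\varepsilon)\mu_it}\bar f_i\Big)^\varepsilon\Big(\int e^{\varepsilon\mu_it}\phi\Big)^{1-\varepsilon}=\exp\Big[-\frac{\varepsilon(1-\varepsilon)}2\mu_i^2\{1+o(1)\}\Big].
$$

Also $\sum\mu_i^2\ge n\gamma_1'(B+W)\gamma_1$. Lemma A.1(i) therefore gives

$$
2\sum_i\log(\bar f_i/\phi)(e_i)\le-(1-2\varepsilon)\,n\gamma_1'(B+W)\gamma_1+C\log n .\tag{A.9}
$$

Since $\sum u_k=0$, the terms $Au_k$ cancel. By (A.6), $T_1$ is at most the sum of (A.8) and (A.9). For small $\varepsilon$, Assumptions 1 and 2 give

$$
T_1\le Q-cn|\gamma_1|^2+O_p(|\gamma_1|\sqrt{n\log n})+o_p(\sqrt K).
$$

The two terms in $\gamma_1$ are together at most $O_p(\log n)=o_p(\sqrt K)$. $\square$

**Proof of Theorem 3:** Write $\psi=(a,s,\lambda)$ and $\psi_0=(0,1,\lambda_0)$. In this proof, let $g(t;\psi)=f(t;\psi,1)$ and $q(t;\psi)=1/r_\lambda(t^*)-1$, so that $f=g(1+\pi q)$. At $\psi_0$, let $\dot\ell$ be the score of $g$, and put

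$$
\mathcal J=\operatorname{Var}\dot\ell,\qquad I=\operatorname{Var}q,\qquad \mathbf c=\operatorname{Cov}(\dot\ell,q)/\sqrt I .
$$

Then $R=\mathbf c'\mathcal J^{-1}\mathbf c$. The function $q$, and all parameter derivatives of $q$ and $\log g$, grow at most polynomially in $t$.

*Step 1: Proof of (ii).* Let $h(t)=\phi(\delta t)/\Phi(\delta t)$. At $\psi_0$ we have $q=h/(c_0\sqrt{1-\delta^2})-1$, and the components of $\dot\ell$ span the same space as

$$
(1-\delta^2)t-\delta h,\qquad t^2-1-\lambda_0^2,\qquad th .
$$

The functions $1,t,t^2,h,th$ are linearly independent, because $h$ is positive and decays faster than any power as $t\to\infty$. So $\mathcal J$ is nonsingular and $R<1$. Also $\int qg\,t^2=\int(\phi-g)t^2=-\lambda_0^2$, so $R>0$.

As $\lambda_0\to0$, $q/\lambda_0\to-c_0t$ and the location score tends to $t$, with polynomial domination. Hence $R_0(0+)=1$. This proves (ii). The function $R_0$ is smooth, and hence so is $d_0$.

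*Step 2: Localization.* The characteristic function of $f$ is

$$
e^{\mathrm i au-s^2u^2/2}\{\pi+(1-\pi)Ee^{\mathrm i us\lambda|\xi|}\},
$$

and $|Ee^{\mathrm i u|\xi|}|\sim c_0/u$ as $u\to\infty$. Comparing decay at infinity shows that $f=f_0$ forces $s=1$, $\pi=0$ and $\lambda=\lambda_0$, and then $a=0$.

The map $(\psi,\pi)\mapsto f$ is continuously differentiable into $L^1$. By Step 1, its derivative at $(\psi_0,0)$ is injective. By compactness, $\|f-f_0\|_1\ge c(|\psi-\psi_0|+\pi)$. Now write $\theta$ for the standardized parameter $(\gamma',s,\lambda)'$. By (A.3), competitive values satisfy $|\theta-\theta_0|\le C\rho$.

In particular, the null estimator is consistent. The null family is regular at $\theta_0$, so this estimator is $\sqrt n$-consistent and its log-likelihood exceeds that of the truth by $O_p(1)$.

*Step 3: Expansion.* Put $\tau=\sqrt m(\theta-\theta_0)$. Let $P_i$ be the matrix that maps $\theta$ to $(x_i'\gamma,s,\lambda)'$, and let $\bar P_k$ be its mean over $I_k$. Put $\xi_k=(mI)^{-1/2}\sum_{i\in I_k}q(e_i;\psi_0)$.

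Differentiating $\int qg=0$ gives $E\,\partial_\psi q=-\sqrt I\,\mathbf c$. By Taylor's formula and Lemma A.1(ii), uniformly in $k$ and in $|\theta-\theta_0|\le C\rho$,

$$
\sum_{i\in I_k}q(e_i;P_i\theta)=\sqrt{mI}\,(\xi_k-\mathbf c'\bar P_k\tau)+O(\log n),\qquad \sum_{i\in I_k}q(e_i;P_i\theta)^2=mI\{1+O(\rho)\}.
$$

By Lemma A.2 with $A=0$, the best share in cell $k$ satisfies

$$
\sqrt{mI}\,\pi_k=(\xi_k-\mathbf c'\bar P_k\tau)_++o(1).\tag{A.10}
$$

Expand $\sum\log g$ to second order, with remainder $O_p(n\rho^3)$. By Lemma A.2 and (A.1), twice the profile log-likelihood ratio against the truth is $F(\tau)+o_p(\sqrt K)$ uniformly, where

$$
F(\tau)=\sum_k(\xi_k-\mathbf c'\bar P_k\tau)_+^2+\frac2{\sqrt m}\sum_i(P_i\tau)'\dot\ell(e_i)-\frac1m\sum_i(P_i\tau)'\mathcal JP_i\tau .
$$

*Step 4: Proof of (iii).* By the Cauchy–Schwarz and Jensen inequalities,

$$
(\mathbf c'\bar P_k\tau)^2\le Rm^{-1}\sum_{i\in I_k}(P_i\tau)'\mathcal JP_i\tau .
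$$

Since $R<1$, the function $F$ is strongly concave with modulus at least $cK$.

Let $\tau^*$ have zero slope components and satisfy $P_i\tau^*=-(b/R)\mathcal J^{-1}\mathbf c$. Then $\tau^*\ne0$, $\mathbf c'\bar P_k\tau^*=-b$, and

$$
\nabla F(\tau^*)=-2\sum_k\bar P_k'\mathbf c\,\{(\xi_k+b)_+-b/R\}+\frac2{\sqrt m}\sum_iP_i'\dot\ell(e_i).
$$

The nonuniform Berry–Esseen bound $|P(\xi_k\le x)-\Phi(x)|\le Cm^{-1/2}(1+|x|)^{-3}$ gives

$$
E(\xi_k+b)_+^j=M_j(b)+O(m^{-1/2}),\qquad j=1,2.\tag{A.11}
$$

As $M_1(b)=b/R$ and $K=o(m)$, we have $\nabla F(\tau^*)=O_p(\sqrt K)$. Hence

$$
F(\tau)\le F(\tau^*)+O_p(\sqrt K)|\tau-\tau^*|-cK|\tau-\tau^*|^2 .
$$

It follows that $\hat\tau\xrightarrow{p}\tau^*$ and $T_0=F(\tau^*)+o_p(\sqrt K)$. Together with (A.10) and the law of large numbers, this proves (iii).

*Step 5: Proof of (i).* Let $\zeta_k=m^{-1/2}\sum_{i\in I_k}\mathbf c'\mathcal J^{-1}\dot\ell(e_i)$, so that $\operatorname{Var}\zeta_k=\operatorname{Cov}(\zeta_k,\xi_k)=R$. Then

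$$
F(\tau^*)=\sum_k\Big\{(\xi_k+b)_+^2-\frac{2b}R\zeta_k-\frac{b^2}R\Big\}.
$$

The summands are i.i.d., with bounded moments of every order. By (A.2) and (A.11), their mean is $\Phi(b)+o(K^{-1/2})$.

For the normal limit $(\xi,\zeta)$ of $(\xi_k,\zeta_k)$, Stein's identity gives $\operatorname{Cov}\{(\xi+b)_+^2,\zeta\}=2RM_1(b)=2b$. So the variance of a summand tends to $\operatorname{Var}\{(\xi+b)_+^2\}-4b^2/R$. This is positive because $\zeta$ is not a function of $\xi$. Lyapunov's theorem gives (i).

*Step 6: Proof of (iv).* All the constants above are locally uniform in $\lambda_0$. So (i) also holds along true values $\lambda_n\to\lambda_0$, with centring $Kd_0(\lambda_n)$.

The bootstrap law is the law of $T_0$ at the null estimate $\bar\lambda$. By Steps 1 and 2,

$$
K\{d_0(\bar\lambda)-d_0(\lambda_0)\}=O_p(K/\sqrt n)=o_p(\sqrt K).
$$

The bootstrap statistic, centred at $Kd_0(\lambda_0)$ and divided by $\sqrt K$, therefore has the normal limit in (i), conditionally on the data and in probability. Since that limit is continuous, the bootstrap test has asymptotically correct size. $\square$
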